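\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\thmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Eh}{\hat{\mathcal{E}}}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\In}{{\mathrm{in}(i)}}
\newcommand{\Out}{{\mathrm{out}(i)}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the\\ Scheduled-Asynchronous
  Algorithm\\ for Optimal Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The scheduled-asynchronous algorithm solves a semidefinite
  relaxation of the optimal power flow problem by letting neighboring
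  buses take turns, in an order set by an acyclic orientation of the
  network. Chang, Cort\'es, and Mart\'{\i}nez established its
  convergence through the LaSalle Invariance Principle and an
  inductive analysis of the invariant set. This paper gives a short
  and elementary proof of their theorem. We write one inequality at
  each bus and sum it over the network twice, first with equal weights
  and then with weights that increase along the orientation. Both sums
  telescope in time, and convergence follows. The argument allows
  nonsmooth costs, arbitrary choices among local minimizers, and
  multiple optimal solutions. It also shows that the squared residuals
  after $n$ iterations are $O(d/n)$, where $d$ is the length of the
  longest directed path.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal power flow (OPF) asks for the cheapest generation profile that
respects the physical limits of an electrical network. After a
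semidefinite relaxation, the problem splits into one small convex
program per bus, with neighbors required to agree on the variables
they share. Chang, Cort\'es, and Mart\'{\i}nez~\cite{CCM} solve it with
the scheduled-asynchronous algorithm, in which the two ends of each
line update in turn. When iterations are counted locally, this is a
multi-block alternating direction method of multipliers (ADMM). Such
methods can diverge under general linear constraints~\cite{CHYY}. The
main result of~\cite{CCM}, Theorem~IV.3, states that this one
converges for every acyclic orientation, without strong convexity. Our
aim is to give a simple proof of that result.

\textit{Literature review:} The work~\cite{WO} studies the same
sequential iteration for consensus constraints and obtains an $O(1/n)$
bound for time averages. Convergence of the iterates needs a further
argument, because the natural energy function may stay constant during
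an iteration while neighbors still disagree. The proof in~\cite{CCM}
deals with this by casting the algorithm as a continuous single-valued
map, invoking the LaSalle Invariance Principle, and determining the
largest invariant set by repeatedly deleting the sinks of the graph.
The recent paper~\cite{NWN} treats rooted trees, for convex costs
under rank conditions on the constraints. It combines an energy
estimate with a comparison of consecutive updates, a device familiar
from two-block ADMM~\cite{BPCPE,HY}. Acyclic graphs also organize the
splitting methods of~\cite{BCN,CLL}, which are built for sums of
monotone operators and for a constraint that couples all blocks. The
local inequality that we use expresses the nonexpansiveness of a
reflected resolvent. This property goes back to~\cite{Minty,LM}, and
\cite{SHK} applies it to networks with one constraint per edge.
Weights that vary along the direction of propagation are a standard
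tool for transport equations, see e.g.,~\cite{CAB}.

\textit{Statement of contributions:} Our first contribution is a proof
of \cite[Theorem~IV.3]{CCM} from a single inequality at each bus. Its
plain sum recovers the energy estimate of~\cite{CCM}. Its sum weighted
by the depth of each bus in the orientation shows that the
disagreement vanishes. This second sum replaces the invariance
principle, the continuity of the algorithm map, and the induction over
sinks. The only external theorem we invoke is the existence of
Lagrange multipliers under Slater's condition. Our second contribution
is a by-product: the same two sums give the $O(1/n)$ order of
convergence conjectured in \cite[Remark~IV.4]{CCM}, with an explicit
dependence on the orientation.

\textit{Organization:} Section~\ref{sec:prelim} fixes terminology and
Section~\ref{sec:problem} recalls the optimization problem.
Section~\ref{sec:algo} describes the algorithm and proves the theorem
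and the rate. Section~\ref{sec:concl} concludes, and the Appendix
verifies the local inequality.

\section{Preliminaries}\label{sec:prelim}

We collect the conventions and the one fact from duality used below.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\mathcal{H}^m$ for
the real vector space of $m\times m$ Hermitian matrices. The
increments of a sequence $(z^n)$ are $\Delta z^n=z^{n+1}-z^n$.

\subsection{Acyclic Orientations}
Let $\Gh=(\N,\Eh)$ be an orientation of a finite graph with at least
one edge. The edge $(i,k)\in\Eh$ has \textit{tail} $i$ and
\textit{head} $k$. For vectors with one block per edge, the subscripts
$\Out$ and $\In$ restrict a norm or inner product to the edges with
tail $i$ and with head $i$, respectively. Each edge has one tail and
one head, so
\begin{align}\label{eq:split}
  \sum_{i\in\N}\|z\|_\Out^2=\sum_{i\in\N}\|z\|_\In^2=\|z\|^2 .
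\end{align}
If $\Gh$ is acyclic, the \textit{depth} $\ell_i$ of node $i$ is the
length of the longest directed path ending at $i$. With
$d=\max_i\ell_i$,
\begin{align}\label{eq:depth}
  0\le \ell_i\le \ell_k-1,\quad \ell_k\le d,
  \qquad\forall (i,k)\in\Eh .
\end{align}

\subsection{Existence of Lagrange Multipliers}\label{sec:duality}
In a finite-dimensional space, let $\mathcal{Z}$ be the subset of a
convex set $C$ defined by finitely many affine inequalities. Let $f$
be a real-valued convex function and $G$ a linear map. Suppose that
$f^\star=\inf\{f(z): z\in\mathcal{Z},\,Gz=0\}$ is finite and that
\textit{Slater's condition} holds, i.e., some feasible point lies in
the relative interior of $C$. Then there is a vector $p$ such that
$f(z)+p^\top Gz\ge f^\star$ for all $z\in\mathcal{Z}$, see
\cite[Theorem~28.2]{Rock}.

\section{Problem Formulation}\label{sec:problem}

We follow the setting of~\cite{CCM}. The nodes of $\Gh$ are the buses
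of the network and its edges are the lines. Bus $i$ holds a matrix
$W_i\in\mathcal{H}^{N_i}$, indexed by $i$ and its neighbors, whose
entries stand for products of voltages. Its cost is
$f_i:\mathcal{H}^{N_i}\to\real$. The matrix lies in the compact convex
set $\W_i$ defined by $W_i\succeq0$ and by affine bounds on power
injections, voltage magnitudes, and voltage differences. We let
$W=(W_i)_{i\in\N}$ and $\W=\prod_i\W_i$.

For $(i,k)\in\Eh$, let $D_{ki}(W_k)$ and $-D_{ik}(W_i)$ be the vector
\begin{align*}
  \big(Z_{kk},\,Z_{ii},\,2\operatorname{Re}Z_{ik},\,
  2\operatorname{Im}Z_{ik}\big)\in\real^4
\end{align*}
evaluated at $Z=W_k$ and $Z=W_i$, respectively. We call the entries
read by these maps \textit{shared}. With
$G_{ik}(W_i,W_k)=D_{ik}(W_i)+D_{ki}(W_k)$, the relaxed OPF problem,
labeled (P2) in~\cite{CCM}, is
\begin{align}\label{eq:opf}
  &\min_{W\in\W}\ \sum_{i\in\N}f_i(W_i)\\
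  &\text{s.t. }G_{ik}(W_i,W_k)=0,\quad\forall (i,k)\in\Eh.\nonumber
\end{align}
A pair $(W,p)$, with $p=(p_{ik})\in\real^{4|\Eh|}$, is an
\textit{optimal primal-dual pair} if $W$ is feasible and minimizes
over $\W$ the Lagrangian
\begin{align}\label{eq:lagrangian}
  \sum_{i\in\N}f_i(W_i)+\sum_{(i,k)\in\Eh}p_{ik}^\top G_{ik}(W_i,W_k).
\end{align}
Convex costs are continuous, since they are finite everywhere. Hence,
under Slater's condition, an optimal pair exists by the compactness of
$\W$ and Section~\ref{sec:duality}, with $C$ the product of the
positive semidefinite cones. Beyond this, we only use that the sets
$\W_i$ are compact and convex and that the maps $D_{ik}$ are linear.

\section{The Scheduled-Asynchronous Algorithm}\label{sec:algo}

We first recall the algorithm and choose variables suited to its
analysis. We then prove convergence.

\subsection{Rationale for the Change of Variables}\label{sec:vars}

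Fix penalties $\rho_{ik}>0$, and let $W_i^n$ be the matrix held by bus
$i$ after its $n$th update. On each edge the tail moves first. Run
without its stopping test, \cite[Algorithm~1]{CCM} reads
\begin{subequations}\label{eq:algo}
\begin{align}
  &W_i^{n+1}\in\argmin_{Z\in\W_i}\ f_i(Z)\label{eq:primal}\\
  &\ +\!\!\sum_{(i,k)\in\Eh}\!\!\Big((p_{ik}^n)^\top G_{ik}(Z,W_k^n)
  +\frac{\rho_{ik}}{2}\|G_{ik}(Z,W_k^n)\|^2\Big)\nonumber\\
  &\ +\!\!\sum_{(k,i)\in\Eh}\!\!\Big((p_{ki}^n)^\top
  G_{ki}(W_k^{n+1}\!,Z)
  +\frac{\rho_{ki}}{2}\|G_{ki}(W_k^{n+1}\!,Z)\|^2\Big),\nonumber\\
  &p_{ik}^{n+1}=p_{ik}^n+\rho_{ik}G_{ik}(W_i^{n+1},W_k^{n+1}).
  \label{eq:dual}
\end{align}
\end{subequations}
If $\Gh$ is acyclic, the minimizations can be carried out in order of
increasing depth, so the recursion is well defined.

On each edge, multiply $D_{ik}$ and $D_{ki}$ by $\sqrt{\rho_{ik}}$ and
divide $p_{ik}$ by $\sqrt{\rho_{ik}}$. This preserves the Lagrangian
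and turns~\eqref{eq:algo} into the same recursion with all penalties
equal to one. We work in these units from now on. Define linear maps
$A$ and $B$ by $(AW)_{ik}=D_{ik}(W_i)$ and $(BW)_{ik}=D_{ki}(W_k)$, so
that the constraint in~\eqref{eq:opf} is $AW+BW=0$.

The tail and the head of an edge act at different times, and so they
respond to different multipliers. To record this, let
\begin{align*}
  L_i(Z;q,p)=f_i(Z)+\!\!\sum_{(i,k)\in\Eh}\!\!q_{ik}^\top D_{ik}(Z)
  +\!\!\sum_{(k,i)\in\Eh}\!\!p_{ki}^\top D_{ik}(Z).
\end{align*}
We say that $(W,p)\to(W^+,p^+)$ is a \textit{step} if
\begin{subequations}\label{eq:step}
\begin{align}
  p^+&=p+AW^++BW^+,\label{eq:step-p}\\
  W_i^+&\in\argmin_{Z\in\W_i}L_i(Z;q,p^+),\quad\forall i\in\N,
  \label{eq:step-W}
\end{align}
\end{subequations}
where $q:=p+AW^++BW$. Since $\sum_iL_i(W_i;p,p)$ is the
Lagrangian~\eqref{eq:lagrangian}, \emph{a pair is optimal if and only
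if $(W,p)\to(W,p)$ is a step}.

For convex costs, \emph{every iteration of~\eqref{eq:algo} is a step}.
Indeed, \eqref{eq:dual} is~\eqref{eq:step-p}. Next, for $Z\in\W_i$ and
$\tau\in(0,1]$, move the minimizer $W_i^+$ of~\eqref{eq:primal} to
$W_i^++\tau(Z-W_i^+)$. Expanding the squares and using the convexity
of $f_i$, the objective increases by at most
\begin{align*}
  \tau\big(L_i(Z;q,p^+)-L_i(W_i^+;q,p^+)\big)+O(\tau^2).
\end{align*}
This quantity must be nonnegative. Dividing by $\tau$ and letting
$\tau\to0$ gives~\eqref{eq:step-W}.

Finally, to each pair $(W,p)$ we attach the variables
\begin{align}\label{eq:xy}
  x=p-BW,\qquad y=p+BW.
\end{align}
In a step, $x^+=p+AW^+$ by~\eqref{eq:step-p}. The reason for this
choice is that, in~\eqref{eq:primal}, the head of an edge depends on
that edge only through $x^+$, and the tail only through $y$. Thus $x$
carries information along the orientation and $y$ carries it back.

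\subsection{Convergence Analysis}

The last assertion of the next result is \cite[Theorem~IV.3]{CCM},
where uniqueness of the optimal pair is a standing assumption. The
further hypothesis made there, that the optimal multiplier is finite,
is covered by Section~\ref{sec:duality}.

\begin{theorem}\thmtitle{Convergence of the scheduled-asynchronous
    algorithm}\label{thm:main}
  Suppose that
  \begin{enumerate}
  \item every $f_i$ is convex,
  \item problem~\eqref{eq:opf} satisfies Slater's condition,
  \item $\Gh$ has no directed cycle.
  \end{enumerate}
  Let $(W^n,p^n)$ be any sequence satisfying~\eqref{eq:algo}. Then it
  is bounded and all its cluster points are optimal primal-dual pairs.
  Moreover, $p^n$ and the shared entries of $W^n$ converge. If the
  optimal pair $(W^\star,p^\star)$ is unique, then
  $(W^n,p^n)\to(W^\star,p^\star)$.
\end{theorem}

\begin{proof}
  Given two steps, let $\delta$ denote the difference between their
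  corresponding quantities. By Lemma~\ref{lem:local}, each bus $i$
  satisfies
  \begin{multline}\label{eq:local}
    \|2\delta x^+-\delta x\|_\Out^2+\|\delta y^+\|_\In^2\\
    \le\|\delta y\|_\Out^2+\|\delta x^+\|_\In^2 .
  \end{multline}
  We sum this inequality in two ways.

  \emph{Sum with equal weights.} Add~\eqref{eq:local} over $i$.
  By~\eqref{eq:split} and the identity
  $\|2a-b\|^2=2\|a\|^2+2\|a-b\|^2-\|b\|^2$,
  \begin{multline}\label{eq:global}
    \|\delta x^+\|^2+\|\delta y^+\|^2+2\|\delta x^+-\delta x\|^2\\
    \le\|\delta x\|^2+\|\delta y\|^2 .
  \end{multline}
  Let $(W^\star,p^\star)$ be any optimal pair and set
  \begin{align*}
    V^n=\tfrac12\big(\|x^n-x^\star\|^2+\|y^n-y^\star\|^2\big).
  \end{align*}
  Applied to the step from $n$ to $n+1$ and the constant step at
  $(W^\star,p^\star)$, inequality~\eqref{eq:global} gives
  $V^{n+1}+\|\Delta x^n\|^2\le V^n$. Hence $p^n=(x^n+y^n)/2$ is
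  bounded and
  \begin{align}\label{eq:sum-x}
    \sum_{n\ge0}\|\Delta x^n\|^2\le V^0 .
  \end{align}

  \emph{Sum weighted by depth.} Apply~\eqref{eq:local} to two
  consecutive iterations and drop its first term to get
  \begin{align*}
    \|\Delta y^{n+1}\|_\In^2\le
    \|\Delta y^n\|_\Out^2+\|\Delta x^{n+1}\|_\In^2 .
  \end{align*}
  Multiply by $\ell_i$ and add over $i$. With
  $U^n=\sum_{(i,k)\in\Eh}\ell_k\|\Delta y_{ik}^n\|^2$,
  property~\eqref{eq:depth} yields
  \begin{align*}
    U^{n+1}&\le\sum_{(i,k)\in\Eh}\big(\ell_i\|\Delta y_{ik}^n\|^2
    +\ell_k\|\Delta x_{ik}^{n+1}\|^2\big)\\
    &\le U^n-\|\Delta y^n\|^2+d\,\|\Delta x^{n+1}\|^2 .
  \end{align*}
  Summing over $n$ and using $U^n\ge0$ and~\eqref{eq:sum-x},
  \begin{align}\label{eq:sum-y}
    \sum_{n\ge0}\|\Delta y^n\|^2\le U^0+d\,V^0 .
  \end{align}

  \emph{Passage to the limit.} By~\eqref{eq:sum-x}
  and~\eqref{eq:sum-y}, $\Delta x^n$ and $\Delta y^n$ tend to zero.
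  Therefore, with $q^n=p^n+AW^{n+1}+BW^n$,
  \begin{subequations}\label{eq:residuals}
  \begin{align}
    (A+B)W^{n+1}=\Delta p^n&=\tfrac12(\Delta y^n+\Delta x^n)\to0,\\
    p^{n+1}-q^n=B\Delta W^n&=\tfrac12(\Delta y^n-\Delta x^n)\to0.
  \end{align}
  \end{subequations}
  The sequence $(W^{n+1},p^{n+1})$ is bounded because $\W$ is compact.
  Let $(\bar W,\bar p)$ be any cluster point. The first limit shows
  that $\bar W$ is feasible. The second, together
  with~\eqref{eq:step-W} and the continuity of $L_i$, shows that
  $\bar W_i$ minimizes $L_i(\cdot\,;\bar p,\bar p)$ over $\W_i$. So
  every cluster point is optimal. If the optimal pair is unique, the
  whole sequence converges to it.

  Without uniqueness, use $(\bar W,\bar p)$ as the optimal pair in the
  definition of $V^n$. Then $V^n$ is nonincreasing and tends to zero
  along a subsequence, so $V^n\to0$. Thus $p^n\to\bar p$ and
  $BW^n\to B\bar W$, and $AW^n\to A\bar W$ follows from
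  $(A+B)W^n\to0$.
\end{proof}

\begin{remark}\thmtitle{Relation to the original proof}
  {\rm Since $V^n=\|p^n-p^\star\|^2+\|B(W^n-W^\star)\|^2$, our $V^n$
    is the LaSalle function of~\cite{CCM}, and its decrease is
    inequality~(16) there. The observation that stationarity spreads
    backward from the sinks is also due to~\cite{CCM}. The weighted
    sum expresses it as one estimate on the actual iterates, so that
    no limiting trajectory has to be constructed or
    analyzed.}\hfill$\square$
\end{remark}

\begin{remark}\thmtitle{Entries that are not shared}
  {\rm The minimizer in~\eqref{eq:primal} need not be unique in the
    entries that are not shared. To obtain a single-valued map,
    \cite[Remark~IV.2]{CCM} sets them to zero. This can destroy
    positive semidefiniteness: the $3\times3$ all-ones matrix has
    determinant $-1$ once its $(2,3)$ and $(3,2)$ entries are zeroed.
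    Theorem~\ref{thm:main} needs no such convention. It also covers
    the reading of~\cite{CCM} in which matrices are identified by
    their shared entries and uniqueness is understood in that
    sense.}\hfill$\square$
\end{remark}

The two quantities in~\eqref{eq:residuals} are the primal and dual
residuals, and $(W^{n+1},p^{n+1})$ is optimal when both vanish. In the
original units, the sum of their squared norms is
\begin{align*}
  R^n=\!\!\sum_{(i,k)\in\Eh}\!\!\rho_{ik}\big(
  \|G_{ik}(W_i^{n+1}\!,W_k^{n+1})\|^2+\|D_{ki}(\Delta W_k^n)\|^2\big),
\end{align*}
and the initial energy is
\begin{align*}
  V^0=\!\!\sum_{(i,k)\in\Eh}\!\!\Big(
  \frac{\|p_{ik}^0-p_{ik}^\star\|^2}{\rho_{ik}}
  +\rho_{ik}\|D_{ki}(W_k^0-W_k^\star)\|^2\Big).
\end{align*}
For two buses, $R^n$ is the measure in which~\cite{HY} establishes the
$O(1/n)$ rate of ADMM. As in~\cite{HY,DLPY}, a rate follows once the
residuals are known to be monotone and summable.

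\begin{corollary}\thmtitle{Convergence rate}\label{cor:rate}
  Under hypotheses 1)--3) of Theorem~\ref{thm:main}, for any optimal
  pair $(W^\star,p^\star)$,
  \begin{align*}
    R^n\le\frac{5\,d\,V^0}{n+1},\qquad\forall n\ge0,
  \end{align*}
  and $nR^n\to0$.
\end{corollary}

\begin{proof}
  By~\eqref{eq:residuals},
  $R^n=\frac12(\|\Delta x^n\|^2+\|\Delta y^n\|^2)$. This is
  nonincreasing by~\eqref{eq:global} applied to consecutive
  iterations. Since $\|y^n-y^\star\|^2\le2V^0$ for all $n$, we have
  $U^0\le d\|\Delta y^0\|^2\le8dV^0$. Then \eqref{eq:sum-x},
  \eqref{eq:sum-y}, and $d\ge1$ give
  \begin{align*}
    (n+1)R^n\le\sum_{m\ge0}R^m\le\tfrac12(1+9d)V^0\le5dV^0 .
  \end{align*}
  Finally, $\frac n2R^n\le\sum_{m\ge n/2}R^m\to0$.
\end{proof}

\begin{remark}\thmtitle{Role of the orientation}
  {\rm Corollary~\ref{cor:rate} confirms the order of convergence
    conjectured in \cite[Remark~IV.4]{CCM}. We make no claim about the
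    comparison of constants with ADMM suggested there. The factor $d$
    is the quantity that the graph coloring procedure of
    \cite[Section~V]{CCM} is designed to keep small.}\hfill$\square$
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the convergence of the scheduled-asynchronous
algorithm from one inequality per bus. Summed with equal weights, it
controls the increments of the variable that travels along the
orientation. Summed with the depths as weights, it controls those of
the variable that travels back. Together, the two sums give
convergence to an optimal primal-dual pair and an $O(d/n)$ bound on
the squared residuals. A natural next question is whether a similar
argument explains the tolerance to packet drops seen in the
simulations of~\cite{CCM}.

\appendix[Auxiliary Result for the Proof of Theorem~\ref{thm:main}]

It remains to check the inequality at a single bus. The notation is
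that of Section~\ref{sec:vars}.

\begin{lemma}\label{lem:local}
  Any two steps $(W,p)\to(W^+,p^+)$ and
  $(\tilde W,\tilde p)\to(\tilde W^+,\tilde p^+)$
  satisfy~\eqref{eq:local} at every bus $i$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:step-W},
  \begin{align*}
    L_i(W_i^+;q,p^+)&\le L_i(\tilde W_i^+;q,p^+),\\
    L_i(\tilde W_i^+;\tilde q,\tilde p^+)&\le
    L_i(W_i^+;\tilde q,\tilde p^+).
  \end{align*}
  When we add these inequalities the costs cancel, leaving
  \begin{align*}
    \langle\delta q,A\,\delta W^+\rangle_\Out
    +\langle\delta p^+,B\,\delta W^+\rangle_\In\le0 .
  \end{align*}
  Multiply by four and use $4\langle a,b\rangle=\|a+b\|^2-\|a-b\|^2$.
  The result is~\eqref{eq:local}, because \eqref{eq:xy} and
  $x^+=p+AW^+$ give, in every step,
  \begin{align*}
    q+AW^+&=2x^+-x, & q-AW^+&=y,\\
    p^++BW^+&=y^+, & p^+-BW^+&=x^+ .\qedhere
  \end{align*}
\end{proof}

\end{document}
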